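# Fundamental limits of learning in deep attention networks of extensive width: exact asymptotics, a sharp threshold and a computational gap

Claude

*Autonomous unpublished manuscript*

## Abstract

We study deep attention networks whose width is proportional to the embedding dimension $D$, learned from $\Theta(D^2)$ Gaussian sequences. The general results cover attention-only transformers with any number of layers and heads, tied or untied keys and queries, and value matrices. We prove the replica formula that reduces their Bayes-optimal error to a multi-matrix denoising problem. We also determine the exact error of the best first-order method, through a state evolution whose denoiser is a conditional expectation in free probability.

For tied networks, we solve the denoising problem when the widths exceed $D$, and we find the sharp threshold for perfect prediction at every depth and width. Finally, we show that in deep networks with strong skip connections, first-order methods can need an arbitrarily large multiple of this threshold.

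## 1 Introduction

In a transformer, the key and query dimensions are a fixed fraction of the embedding dimension $D$. The rigorous Bayes-optimal theory of several attention layers has so far addressed a different regime. Troiani et al. (2025) showed that a deep network with weights of bounded rank is a sequence multi-index model, and characterized its learnability from $\Theta(D)$ samples. At extensive width, two difficulties appear. The measurements are quadratic in the tokens, so they do not form a Gaussian design. Moreover, the layers are noncommuting matrices that must be estimated jointly.

Boncoraglio et al. (2025) introduced a model for this regime. For a sequence $x\in\mathbb R^{D\times M}$ of $M$ tokens and $A\in\mathbb R^{D\times D}$, let
$$h(A;x)=\frac{x^\top Ax-\operatorname{Tr}(A)I_M}{\sqrt D}.$$
An *attention-indexed model* with weights $S=(S_1,\dots,S_K)$ has labels
$$y=g\big(h(S_1;x),\dots,h(S_K;x)\big)+\sqrt\Delta\,\xi, \tag{1}$$
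where $\xi$ is standard Gaussian. They predicted its optimal error by the replica method. For more than one layer, they left open both the proof and the multi-matrix denoising problem on which the prediction rests.

**Mapping deep attention to the model –** Take $w_l\in\mathbb R^{P_l\times D}$ with standard Gaussian entries, $P_l/D\to\rho_l>0$, and $S_l=w_l^\top w_l/(\sqrt{\rho_l}D)$. The *tied network* of depth $L$ is
$$B_0=I_M,\qquad \Lambda_l=\beta_lB_{l-1}^\top h(S_l;x)B_{l-1},\qquad B_l=B_{l-1}\big(cI_M+\sigma(\Lambda_l)\big),\qquad g=\sigma(\Lambda_L). \tag{2}$$
Here $\sigma$ is the softmax of each column, $c>0$ is the skip strength, and the $\beta_l>0$ are inverse temperatures. The sequence after layer $l$ is $xB_l$. This is the architecture of Troiani et al., in the centered form used by Boncoraglio et al.

With several heads and value matrices, the sequence after any layer is a finite sum $\sum_u uxB_u$ over products $u$ of value matrices. The centered scores of the next head are $\sum_{u,u'}B_u^\top h(u^\top w_Q^\top w_Ku';x)B_{u'}$. By induction, such networks are also of the form (1); see Xu et al. (2026).

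**Main contributions –**

- We prove the replica formula for (1), for any number of jointly distributed weight matrices (Theorem 2.1).
- We determine the optimal error of first-order methods after any number of rounds. It is attained in polynomial time on the actual token data (Theorem 2.2).
- For (2) with all $\rho_l>1$, we prove that the optimal multi-matrix denoiser is the free conditional expectation (Theorem 3.1).
- For (2) at all depths and widths, we find the sharp sample threshold for perfect prediction (Theorem 3.2).
- We exhibit deep networks of width $P$ for which $O(LPD)$ samples suffice, while first-order methods need $\Omega(LD^2)$ (Theorem 3.3).

### Further related works

**One matrix of extensive rank –** Maillard et al. (2024) predicted the Bayes-optimal error of quadratic networks, and Xu et al. (2025) proved the formula for one matrix with a scalar index. Nguyen, Lu and Sen (2026) proved universality of approximate message passing (AMP) with spectral denoisers for rank-one sensing of one matrix. Single-matrix denoising is a spectral problem (Pourkamali et al., 2024), which Semerjian (2024) approached through polynomial estimators. Coupled matrices admit no such spectral reduction.

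**Statistical and computational limits –** Replica formulas for finite-width models are due to Barbier et al. (2019) and Aubin et al. (2018). The latter also identified a computational gap in committee machines. Our proof follows the Hamilton–Jacobi viewpoint (Mourrat, 2021; Chen and Xia, 2023). The optimality of AMP among first-order methods for i.i.d. designs is due to Celentano, Montanari and Wu (2020) and Montanari and Wu (2024).

**Multi-matrix models –** The use of Langevin dynamics for convex multi-matrix models follows Guionnet and Shlyakhtenko (2009); see also Jekel (2022). Without convexity, matrix integrals and free probability can disagree, as the separation of the two free entropies shows (OpenAI, 2026). We therefore keep the Bayes denoiser and the free denoiser distinct.

## 2 Fundamental limits of learning attention-indexed models

### 2.1 Bayes-optimal learning

We observe $\mathcal D=\{(x^\mu,y^\mu)\}_{\mu\le N}$ from (1), with independent standard Gaussian inputs. The Bayes-optimal prediction error on a new input is
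$$\mathcal E_D=\mathbb E\big|g(h(S;x))-\mathbb E[g(h(S;x))\mid x,\mathcal D]\big|^2 .$$

**Assumption 1.** Each $S_k$ is a fixed polynomial in finitely many independent Gaussian matrices and their transposes. These matrices have i.i.d. $\mathcal N(0,1/D)$ entries and dimensions proportional to $D$. Each $S_k$ is symmetric or antisymmetric, which we call its *parity*. The law of $S$ is invariant under simultaneous orthogonal conjugation.

**Assumption 2.** The link $g$ is $C^1$ with polynomially bounded gradient, and $\Delta>0$.

The networks of Section 1, with Gaussian weights, satisfy both assumptions once each matrix is split into its symmetric and antisymmetric parts.

**Asymptotic limit –** We set $p=D^2/2$ and let $N/p\to\alpha>0$, with $K$ and $M$ fixed. We write $\langle A,B\rangle=\operatorname{Tr}(AB^\top)/D$, with norm $\|\cdot\|$. The *error matrix* of an estimator $\hat S$ is the $K\times K$ Gram matrix of $S-\hat S$.

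Let $Q$ be the limiting Gram matrix of $S$. Let $\mathcal C$ be the cone of positive semidefinite $K\times K$ matrices whose entries vanish between indices of opposite parity, and let $[0,Q]=\{V\in\mathcal C:V\preceq Q\}$.

**The output channel –** Fix a basis $(e_a)$ of $\mathbb R^{M\times M}$ made of symmetric and antisymmetric matrices, orthonormal for $\frac12\operatorname{Tr}(ee'^\top)$. The coordinates of $h(A;x)$ are
$$h_a(A;x)=\sqrt p\,\langle A,Z_a\rangle,\qquad Z_a=\frac{xe_ax^\top-\operatorname{Tr}(e_a)I_D}{\sqrt{2D}}. \tag{3}$$
For $A,B$ with the parities of $e_a,e_b$, we have $\mathbb E\,h_a(A)h_b(B)=\delta_{ab}\langle A,B\rangle$.

Accordingly, a *Gaussian index of covariance $V$* is a centered Gaussian tuple $z^k=\sum_az_a^ke_a$, summed over the $e_a$ with the parity of $S_k$, such that $\mathbb Ez_a^kz_b^l=\delta_{ab}V_{kl}$. For $V\in[0,Q]$, let $\omega$ and $z-\omega$ be independent Gaussian indices of covariances $Q-V$ and $V$, and let $y=g(z)+\sqrt\Delta\xi$. Define
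$$J(V)=I(z;y\mid\omega),\qquad e(V)=\mathbb E\big|g(z)-\mathbb E[g(z)\mid\omega]\big|^2,$$
$$\psi_a^k=\frac{\xi\cdot\partial_{z_a^k}g(z)}{\sqrt\Delta},\qquad g_{\rm out}=\mathbb E[\psi\mid y,\omega],\qquad \Gamma(V)_{kl}=\sum_a\mathbb E\,g^k_{{\rm out},a}\,g^l_{{\rm out},a},$$
with $\psi_a^k=0$ for mismatched parities. These are finite-dimensional integrals.

**The denoising channel –** For $\hat q\in\mathcal C$, let
$$Y=\hat q^{1/2}S+\Xi, \tag{4}$$
where the $\sqrt p\,\Xi_k$ are independent standard Gaussian vectors in the space of matrices with the parity of $S_k$. Put $\mathcal I_D(\hat q)=I(S;Y)/p$. These functions are uniformly Lipschitz, so every sequence of dimensions has a subsequence on which they converge.

### 2.2 Statistical limits: Bayes-optimal error

**Theorem 2.1.** *Consider a sequence of dimensions along which $\mathcal I_D\to\mathcal I$, and set $R(V)=\sup_{\hat q\in\mathcal C}\{\mathcal I(\hat q)-\frac12\operatorname{Tr}\hat qV\}$. Then*
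$$\frac1pI(S;\mathcal D)\longrightarrow\min_{V\in[0,Q]}\{R(V)+\alpha J(V)\}. \tag{5}$$
*The minimizers have a least element $V_\star$ in the semidefinite order. It is the limit of the optimal error matrix given $\mathcal D$ and side information (4) with $\hat q=tI$, as $D\to\infty$ and then $t\downarrow0$. Without any side information, for all $\alpha$ outside a countable set,*
$$\mathcal E_D\longrightarrow e(V_\star).$$

With overlap $Q-V$, formula (5) is the prediction of Boncoraglio et al., up to normalization and with the order of extremization specified. We assume neither uniqueness of the minimizer nor differentiability of $\mathcal I$. The proof is in Appendix A.

### 2.3 Computational limits: free state evolution

Equip $\mathbb R^N$ with the inner product $p^{-1}\sum_\mu v_\mu v'_\mu$. The data define the mutually adjoint maps
$$(\mathcal A_aA)_\mu=h_a(A;x^\mu),\qquad \mathcal A_a^*v=p^{-1/2}\sum_\mu v_\mu Z_a^\mu .$$

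**Definition.** A *first-order method* starts from the labels and a finite family $U$ of matrices containing $I_D$. This family is independent of $(S,\mathcal D)$ and has bounded operator norms. The normalized traces of words in $U,U^\top$ converge in probability to constants. The method performs a fixed finite sequence of the following operations:

1. apply $\mathcal A_a$ or $\mathcal A_a^*$;
2. apply a Lipschitz function, sample by sample, to vectors already computed;
3. transpose matrices, combine them linearly, or multiply them after clipping their singular values at a fixed level.

Its number of *rounds* is the nesting depth of the maps $\mathcal A_a^*$. It outputs computed matrices $\hat S$, and predicts with a Lipschitz function of the indices $h(A;x)$ of computed matrices $A$.

A bounded number of clipped full-batch gradient steps on an attention network is an example. Each method costs $O(ND^2)$ operations, together with boundedly many singular value decompositions.

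As $D\to\infty$, the pair $(S,\Xi)$ converges in noncommutative distribution to free families $(s,\zeta)$. Here $\zeta$ is semicircular, up to a factor $\sqrt{-1}$ for antisymmetric components. Let $m_k$ be the orthogonal projection of $s_k$ on the closed span of all words in $\hat q^{1/2}s+\zeta$, including the empty word. This is the *free conditional expectation*. Write $V^{\rm free}(\hat q)$ for the Gram matrix of $s-m$.

**Theorem 2.2.** *Define*
$$V_0=V^{\rm free}(0),\qquad V_{t+1}=V^{\rm free}\big(\alpha\Gamma(V_t)\big). \tag{6}$$
*For every first-order method with $t$ rounds, the error matrix converges in probability to a limit $\succeq V_t$, and the prediction error converges in probability to a limit $\ge e(V_t)$. For every $\varepsilon>0$, some method with $t$ rounds is within $\varepsilon$ of both bounds.*

No subsequence is needed here. The optimal method has the form of generalized AMP: it applies $g_{\rm out}$, back-projects, subtracts memory terms, and denoises all layers jointly with a noncommutative polynomial. The proof is in Appendix B.

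## 3 Results for deep attention models

We now consider the tied network (2) with $M\ge2$. Then $K=L$, $V_0=I_L$ and $Q_{kl}=\delta_{kl}+\sqrt{\rho_k\rho_l}$.

### 3.1 Wide layers

**Theorem 3.1.** *If all $\rho_l\ge1$, then $\mathcal I_D$ converges, so Theorem 2.1 holds along the full sequence. If all $\rho_l>1$, then $\mathcal I$ is $C^1$ and*
$$2\nabla\mathcal I(\hat q)=V^{\rm free}(\hat q)\qquad\text{for all }\hat q\in\mathcal C.$$
*In that case $V_\star$ is a fixed point of (6), and $V_t$ decreases to the largest fixed point. In particular, if the fixed point is unique, the errors $V_\star$ and $e(V_\star)$ are attained to any accuracy in polynomial time.*

The proof is in Appendix C.

### 3.2 A sharp threshold at every depth and width

Set
$$\delta_l=1-(1-\rho_l)_+^2,\qquad \delta=\sum_{l=1}^L\delta_l,\qquad \kappa=\frac{M(M+1)}2-1,\qquad \alpha_c=\frac\delta\kappa .$$

**Theorem 3.2.** *For all $L$, $M\ge 2$, and positive $\rho_l,\beta_l,c$,*
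$$\alpha>\alpha_c\ \Longrightarrow\ \lim_{\Delta\downarrow0}\limsup_{D\to\infty}\mathcal E_D=0,\qquad\qquad \alpha<\alpha_c\ \Longrightarrow\ \inf_{\Delta>0}\liminf_{D\to\infty}\mathcal E_D>0 .$$

The weights have about $\delta p$ degrees of freedom, and each label has $\kappa$. Thus noise-robust learning becomes possible exactly when the equations outnumber the unknowns. For $L=1$ this is the threshold predicted by Boncoraglio et al. The proof is in Appendix D.

### 3.3 The role of depth

Troiani et al. found no computational gap in their numerical study of a two-layer network. They also observed that, with a strong skip connection and a rescaled residual stream, the first $L-1$ layers act like a committee. That rescaling is $\beta_l=c^{-2(l-1)}$. We show that it leads to a gap.

Let $\Pi$ be the orthogonal projection on $\mathsf E=\{u\in\mathbb R^L:u_L=0,\ \sum_lu_l=0\}$. This subspace describes the differences between the first $L-1$ layers.

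**Theorem 3.3.** *There is $a_M>0$, depending only on $M$, with the following property. Let $L\ge3$, $\rho_l=\rho\ge2/(L-1)$, $\beta_l=c^{-2(l-1)}$ and $\eta\in(0,1)$. For all sufficiently large $c$,*
$$V_t\succeq(1-\eta)\Pi\qquad\text{for all }t,\ \text{all }\Delta>0\text{ and all }\alpha\le a_ML .$$
*In particular, the prediction error of first-order methods is bounded away from zero, uniformly in $t$ and $\Delta$.*

Since $\alpha_c\le2\rho L/\kappa$, the computational and statistical thresholds differ by a factor at least $a_M\kappa/(2\rho)$. This is arbitrarily large for networks that are deep and narrow enough. Between the two thresholds, perfect prediction is possible, but first-order methods can barely tell the first $L-1$ layers apart. The proof is in Appendix E.

## 4 Discussion and conclusions

At extensive width, learning a deep attention network separates into a finite-dimensional channel and the joint denoising of several matrices. The Bayes denoiser sets the statistical limit, and the free conditional expectation sets the limit of first-order methods.

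We have not proved that $\mathcal I_D$ converges for several layers with some $\rho_l<1$, or for general untied architectures. In those cases (5) holds along every convergent subsequence. Theorems 2.2, 3.2 and 3.3 do not depend on this question. Our computational lower bounds concern first-order methods with a number of steps independent of $D$. The inputs are Gaussian, and the networks contain no fully connected blocks.

## References

- Adamczak, Litvak, Pajor, Tomczak-Jaegermann (2011). Sharp bounds on the rate of convergence of the empirical covariance matrix.
- Aubin, Maillard, Barbier, Krzakala, Macris, Zdeborová (2018). The committee machine: computational to statistical gaps in learning a two-layers neural network.
- Barbier, Krzakala, Macris, Miolane, Zdeborová (2019). Optimal errors and phase transitions in high-dimensional generalized linear models.
- Bayati, Montanari (2011). The dynamics of message passing on dense graphs, with applications to compressed sensing.
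- Bobkov, Götze (1999). Exponential integrability and transportation cost related to logarithmic Sobolev inequalities.
- Boncoraglio, Troiani, Erba, Zdeborová (2025). Bayes optimal learning of attention-indexed models. arXiv:2506.01582.
- Celentano, Montanari, Wu (2020). The estimation error of general first order methods.
- Chen, Xia (2023). Free energy of multi-layer generalized linear models.
- Collins, Śniady (2006). Integration with respect to the Haar measure on unitary, orthogonal and symplectic group.
- Dalalyan (2017). Further and stronger analogy between sampling and optimization.
- Guionnet, Shlyakhtenko (2009). Free diffusions and matrix models with strictly convex interaction.
- Jekel (2022). Conditional expectation, entropy, and transport for convex Gibbs laws in free probability.
- Maillard, Troiani, Martin, Krzakala, Zdeborová (2024). Bayes-optimal learning of an extensive-width neural network from quadratically many samples.
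- Montanari, Wu (2024). Statistically optimal first-order algorithms: a proof via orthogonalization.
- Mourrat (2021). Hamilton–Jacobi equations for mean-field disordered systems.
- Nguyen, Lu, Sen (2026). Quantitative universality of approximate message passing for rank-one quadratic sensing. arXiv:2610.05327.
- OpenAI (2026). A finite-entropy separation of microstates and nonmicrostates free entropy. Preprint.
- Polyanskiy, Wu (2016). Wasserstein continuity of entropy and outer bounds for interference channels.
- Pourkamali, Barbier, Macris (2024). Matrix inference in growing rank regimes.
- Reeves, Pfister, Dytso (2018). Mutual information as a function of matrix SNR for linear Gaussian channels.
- Semerjian (2024). Matrix denoising: Bayes-optimal estimators via low-degree polynomials.
- Troiani, Cui, Dandi, Krzakala, Zdeborová (2025). Fundamental limits of learning in sequence multi-index models and deep attention networks. arXiv:2502.00901.
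- Wang, Zhong, Fan (2024). Universality of approximate message passing algorithms and tensor networks.
- Xu, Maillard, Zdeborová, Krzakala (2025). Fundamental limits of matrix sensing. arXiv:2503.14121.
- Xu, Sagitova, Zdeborová, Krzakala (2026). High-dimensional learning dynamics of attention-indexed models. arXiv:2609.03858.

## A Proof of Theorem 2.1

In Appendices A and B, we clip the singular values of the Gaussian matrices defining $S$ at a large constant. This changes $S$ with exponentially small probability, and changes errors and normalized mutual informations by $o(1)$. Then $\|S_k\|_{\rm op}\le C$, and $S$ is a $(C/D)$-Lipschitz function of a standard Gaussian vector.

### A.1 The output channel

Let $P(y|z)$ be the channel density and $y=g(z)+\sqrt\Delta\xi$. For any average $\mathbb E'$ over $z'$, Jensen's inequality gives
$$-\frac{|\xi|^2}2\le\log\frac{P(y|z)}{\mathbb E'P(y|z')}\le\frac{\mathbb E'|y-g(z')|^2}{2\Delta}. \tag{7}$$

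The function $J$ need not be concave. The next lemma provides a substitute.

**Lemma A.1.** *The functions $J$ and $e$ are continuous and nondecreasing. If $t\mapsto V(t)$ is monotone on $[0,1]$, then $\int J(V(t))dt\le J(\int V(t)dt)$.*

*Proof.* Decreasing $V$ reveals a further independent component of $z$, which gives monotonicity. Continuity follows from uniform integrability and (7).

Write $z=\omega+b+b'+r$, with independent terms of covariances $Q-V-2B$, $B$, $B$ and $V$. Since $b$ and $b'$ are independent,
$$J(V+2B)-J(V+B)=I(b;y|\omega)\le I(b;y|\omega,b')=J(V+B)-J(V).$$
So replacing two comparable matrices by their midpoint does not decrease the sum of their $J$ values. Doing this repeatedly to adjacent terms of a finite monotone sequence preserves monotonicity and drives all terms to their mean. Riemann sums finish the proof. ∎

By compactness, for each $\theta>0$ there is $\varepsilon'>0$ such that, on $[0,Q]$,
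$$V'\preceq V+2\varepsilon'I\ \Longrightarrow\ J(V')<J(V)+\theta. \tag{8}$$

### A.2 Adding one sample

Let $\mathcal O=(\mathcal D,Y)$, with $Y$ as in (4). Define $i_D(N/p,\hat q)=I(S;\mathcal O)/p$, interpolated linearly in the first argument. Its slope in that argument is
$$j_D(N,\hat q)=I(S;y_{\rm new}\mid x_{\rm new},\mathcal O).$$
It is concave in $\hat q$, and $2\nabla i_D=V_D$ is the expected error matrix of $\mathbb E[S|\mathcal O]$ (Reeves et al., 2018).

The observations are independent given $S$, so $j_D$ and $V_D$ are nonincreasing in $N$ and $\hat q$. Both are bounded. We may therefore pass to a subsequence on which $i_D\to i$, where $i$ is Lipschitz, concave in each argument, and $i(0,\cdot)=\mathcal I$.

**Lemma A.2.** *Suppose that $i(\alpha,\cdot)$ is differentiable at $\hat q\succ0$, with $V=2\nabla i$. If $N/p\to\alpha$, then $j_D\to J(V)$, and the optimal prediction error given $\mathcal O$ tends to $e(V)$.*

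*Proof. Step 1: the information density $\iota=\log\frac{P(\mathcal O|S)}{P(\mathcal O)}$ has variance $O(p)$.* Fix $S$. Removing a sample changes $\iota$ by the middle term of (7), where $\mathbb E'$ is the posterior without that sample. This term has bounded second moment. The gradient of $\iota$ in $\sqrt p\,\Xi$ has norm $O(\sqrt p)$. The Efron–Stein and Gaussian Poincaré inequalities give $\operatorname{Var}(\iota|S)=O(p)$.

Now let $\mathbb E'$ be the full posterior. The derivative of $\mathbb E[\iota|S]$ in a direction $A$ is
$$\frac1\Delta\sum_\mu\mathbb E\Big[\mathbb E'\big(y^\mu-g(h(S';x^\mu))\big)\cdot\nabla g(h(S;x^\mu))\,h(A;x^\mu)\Big]+O(p\|A\|).$$
The posterior average of $|y^\mu-g(h(S';x^\mu))|^2$ is at most its average without sample $\mu$, because the likelihood of that sample decreases with this quantity. Hence the derivative is $O(p\|A\|)$ on the convex set $\max_k\|S_k\|_{\rm op}\le C$. The Poincaré inequality gives $\operatorname{Var}\mathbb E[\iota|S]=O(p^2/D^2)=O(p)$.

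*Step 2: the conditional error matrix $V(\mathcal O)$ tends to $V$.* Add an independent observation (4) with parameter $tE$, where $E\in\mathcal C$, and let $\iota'$ be the new information density. Concavity of mutual information, applied to the posterior given $\mathcal O$, yields
$$\frac{\mathbb E[\iota'-\iota\mid\mathcal O]}{pt}\le\frac12\operatorname{Tr}EV(\mathcal O).$$
The left side concentrates by Step 1. By differentiability, the expectations of both sides tend to $\frac12\operatorname{Tr}EV$ as $D\to\infty$ and then $t\downarrow0$. Thus $V(\mathcal O)\to V$ in $L^1$. The Gram matrix of $\mathbb E[S|\mathcal O]$ therefore tends to $Q-V$.

*Step 3: overlaps concentrate.* Let $\lambda$ be the largest eigenvalue of the posterior covariance of $S$, as an operator on $K$-tuples of matrices. An extra observation with parameter $tI$ measures the corresponding direction with noise variance $1/(tp)$. Hence
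$$\mathbb E\lambda\le\operatorname{Tr}V_D(\hat q)-\operatorname{Tr}V_D(\hat q+tI)+\frac1{tp}.$$
Differentiability gives $\mathbb E\lambda\to0$. With Step 2, two independent posterior samples satisfy $\langle S_k^1,S_l^2\rangle\to(Q-V)_{kl}$ in probability.

*Step 4: the new sample.* Given $\mathcal O$, the truth $S^0=S$ and posterior samples $S^1,\dots,S^r$ are i.i.d. Any linear combination of the coordinates of the $h(S^j;x_{\rm new})$ is a centered Gaussian quadratic form. Its matrix has bounded Frobenius norm and operator norm $O(D^{-1/2})$. By the central limit theorem, these indices converge jointly to $r+1$ copies of $z$ that are conditionally independent given $\omega$.

Replacing $\mathbb E'P(y|h(S'))$ by an average over the $r$ samples makes an $L^2$ error $O(r^{-1/2})$, uniformly in $D$. Bound (7) gives uniform integrability of the logarithm, so $j_D\to J(V)$. The prediction error equals $\frac12\mathbb E|g(h(S^1))-g(h(S^2))|^2$, which tends to $e(V)$. ∎

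### A.3 Identifying the limit

If $\hat q'\succ\hat q\succ0$, every supergradient of $i(\alpha,\cdot)$ at $\hat q'$ is $\preceq$ every supergradient at $\hat q$. This holds for gradients by monotonicity of $V_D$, and supergradients are convex combinations of limits of gradients.

Consider the ray $\hat q+tI$, $t>0$. Except at the countably many jumps of the trace, this ordering squeezes the supergradients to a single point. So $V(\alpha,\hat q+tI):=2\nabla i$ exists for all but countably many $t$, and it is nonincreasing in $t$. Let $V^+(\alpha,\hat q)$ be its limit as $t\downarrow0$.

Then $V^+/2$ is a supergradient at $\hat q$. By the same ordering, it gives the directional derivative in every direction $E\succ0$. Lemma A.2 and monotonicity of $j_D$ bound the left derivative in $\alpha$:
$$\partial_\alpha^-i(\alpha,\hat q)\ge J(V^+(\alpha,\hat q)). \tag{9}$$
We claim that $i$ equals
$$u(\alpha,\hat q)=\min_{V\in[0,Q]}\Big\{R(V)+\tfrac12\operatorname{Tr}\hat qV+\alpha J(V)\Big\}.$$
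The two functions agree at $\alpha=0$, where $V^+(0,\hat q)$ attains the minimum.

*Upper bound.* Let $\tilde i(a,\hat q)$ and $\bar V(a,\hat q)$ be the averages of $i(a,\hat q+tI)$ and $V(a,\hat q+tI)$ over $t\in[0,\varepsilon]$. By dominated convergence, $2\nabla\tilde i=\bar V$ in the directions of $\mathcal C$.

By Lemma A.2, $\partial_a\tilde i$ is the average of $J(V(a,\hat q+tI))$. This average is continuous in $a$, since supergradients converge at points of differentiability. Lemma A.1 gives
$$\partial_a\tilde i\le J(\bar V).$$

Fix $V$ with $R(V)<\infty$, and take $\theta,\varepsilon'$ as in (8). The function
$$\tilde i(a,\hat q)-\tfrac12\operatorname{Tr}\hat qV-\varepsilon'\operatorname{Tr}\hat q-a(J(V)+\theta)$$
tends to $-\infty$ as $\operatorname{Tr}\hat q\to\infty$, so it attains its maximum on $[0,\alpha]\times\mathcal C$. At a maximizer, $\bar V\preceq V+2\varepsilon'I$. The derivative in $a$ is then negative, which forces $a=0$. The maximum is thus at most $R(V)+C\varepsilon$. Letting $\varepsilon,\varepsilon',\theta\to0$ gives $i\le u$.

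*Lower bound.* The formula for $u$ defines a Lipschitz function for all real $a$ and symmetric $\hat q$. Let $u_\varepsilon$ be its mollification at scale $\varepsilon$. Almost everywhere, $(\partial_au,2\nabla u)=(J(V),V)$ for a minimizer $V$. Hence
$$(\partial_au_\varepsilon,2\nabla u_\varepsilon)=(\mathbb EJ(W),\mathbb EW)$$
for a random $W$ that is a minimizer at $(a,\hat q)$ up to an error $C\varepsilon$. Testing the minimum with $\mathbb EW$ and using convexity of $R$, we get
$$\partial_au_\varepsilon\le J(2\nabla u_\varepsilon)+C\varepsilon/a\qquad(a>0).$$

Fix $a_0>0$ and take $\varepsilon$ with $C\varepsilon/a_0<\theta$. The difference $i-u_\varepsilon$ is bounded on $[a_0,\alpha]\times\mathcal C$. So $i-u_\varepsilon+\varepsilon'\operatorname{Tr}\hat q+2\theta a$ attains its minimum there. At a minimizer, $2\nabla u_\varepsilon\preceq V^++2\varepsilon'I$. By (8) and (9), the left derivative in $a$ is positive, which forces $a=a_0$. The minimum is thus at least $-C(a_0+\varepsilon)$. Letting $\varepsilon,\varepsilon',\theta,a_0\to0$ gives $i\ge u$. This proves (5).

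### A.4 The errors

Half of any minimizer for $u(\alpha,\hat q)$ is a supergradient in $\hat q$. So $V(\alpha,tI)$, where it exists, is the minimizer at $tI$. Since $R$ is lower semicontinuous, $V_\star:=V^+(\alpha,0)$ minimizes (5). Any other minimizer $V$ satisfies $\operatorname{Tr}EV_\star\le\operatorname{Tr}EV$ for all $E\succ0$, so $V_\star\preceq V$. Limit points of $V_D(tI)/2$ are supergradients at $tI$, which proves the claim about side information.

Outside a countable set of $\alpha$, the concave function $i(\cdot,0)$ is differentiable. There $j_D(N,0)\to\partial_\alpha i=J(V_\star)$, by (5). Lemma A.2 then shows that
$$I(y_{\rm new};Y\mid x_{\rm new},\mathcal D)=j_D(N,0)-j_D(N,tI)$$
vanishes as $D\to\infty$ and then $t\downarrow0$. By Pinsker's inequality and bounded fourth moments, the optimal predictors with and without $Y$ become equal in $L^2$. Lemma A.2 now gives $\mathcal E_D\to e(V_\star)$. ∎

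## B Proof of Theorem 2.2

An *expression* is a matrix or vector built from $S$, $U$, the noise vectors and constants. The allowed operations are linear combinations, transposes, matrix products, entrywise products of vectors, $\mathcal A_a$ and $\mathcal A_a^*$. An *observable* is the normalized trace of a matrix expression, or the sample average of a vector expression.

We first analyze expressions and then approximate, as in Wang, Zhong and Fan (2024). In the *Gaussian model*, the $Z_a^\mu$ are replaced by independent Gaussian matrices with the same covariances.

### B.1 Universality

**Lemma B.1.** *The expectation of a product of observables is bounded. Its values in the token model and in the Gaussian model differ by $O(D^{-1/2})$.*

*Proof.* Condition on $(S,U)$ and expand into monomials. A product of $r$ monomial observables is a forest with $r$ roots. Its nodes alternate between $t$ traces and $s$ sums over a sample index. Each of its $e=t+s-r$ edges is an occurrence of some $Z_a^\mu$ in a trace. The normalizing factors multiply to $O(D^{-s-r})$.

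Partition the sample nodes into $\pi$ classes according to equality of their indices. This allows $O(D^{2\pi})$ choices of indices, and the noise moments are bounded. Expand the expectation over the $Z$'s in cumulants. This partitions the edges into $b$ blocks, each of size at least two and contained in one class.

By Wick's formula, a cumulant of $j$ entries of matrices (3) is $D^{-j/2}$ times a finite sum with bounded coefficients. Each term identifies the matrix indices so as to join the $j$ entries in one cycle. We obtain a ribbon graph, possibly nonorientable, with $t+b$ vertices and $e$ edges. Each of its $f$ faces contributes the trace of a word in $S,U$ and their transposes, which is $O(D)$. If the graph has $k$ components, Euler's inequality gives
$$f\le2k-t-b+e.$$

Form a second graph whose vertices are the $\pi$ classes and the $k$ components, with one edge for each block. It is an image of the forest, so it has at most $r$ components. Thus $\pi+k\le b+r$. The total exponent of $D$ is at most
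$$-s-r+2\pi-\tfrac e2+f\ \le\ 2(\pi+k)-2r-b-\tfrac e2\ \le\ b-\tfrac e2 .$$
This is at most $0$, and at most $-\frac12$ unless all blocks are pairs. The terms with only pairs sum to the value in the Gaussian model. ∎

### B.2 The limiting operators

**Lemma B.2.** *In both models, observables converge in probability to the same constants. Let $\mathcal M$ and $\mathcal S$ be the Hilbert spaces obtained by completing the matrix and vector expressions. The inner product of $\mathcal S$ is $\alpha\mathbb E[vv']$. In the limit,*
$$\mathcal A_a=G_a+X_a^*,\qquad \mathcal A_a^*=X_a+G_a^*, \tag{10}$$
*where the linear maps $G_a:\mathcal M\to\mathcal S$ and $X_a:\mathcal S\to\mathcal M$ have the following properties.*

- *The $G_a(A)$ are jointly centered Gaussian and independent of $\xi$. Their covariances are $\delta_{ab}\langle A^{(a)},B^{(a)}\rangle$, where $A^{(a)}$ is the part of $A$ with the parity of $e_a$.*
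- *The $X_a(v)$ have the parity of $e_a$, are jointly semicircular (up to a factor $\sqrt{-1}$), and are free from the limits of $S,U$. Their inner products are $\delta_{ab}\alpha\mathbb E[vv']$.*

*Proof.* Start with the Gaussian model, and enumerate all applications of $\mathcal A_a,\mathcal A_a^*$ to monomial expressions in order of construction. We show inductively that, up to an error of vanishing norm, each expression is a fixed polynomial in $S,U$ and independent Gaussian matrices, or in $\xi$ and independent Gaussian vectors.

Lemma B.1 bounds all higher norms, so by interpolation such errors remain negligible under products. The law of large numbers and asymptotic freeness of independent orthogonally invariant families (Collins and Śniady, 2006) then identify the limits.

Consider a new query $A$ to $\mathcal A_a$. This operator has bounded norm in probability and annihilates the opposite parity. By linearity, we may assume that $A$ has the parity of $e_a$ and that the matrix queries are orthonormal in the limit. We may assume the same orthonormality for the earlier queries $v_j$ to $\mathcal A_a^*$. Bolthausen's Gaussian conditioning argument (see Bayati and Montanari, 2011) gives
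$$\mathcal A_aA=G+\sum_j\langle\mathcal A_a^*v_j,A\rangle v_j+o_{\mathbb P}(1),$$
where $G$ is a fresh standard Gaussian vector. Set $G_a(A)=G$. Symmetrically, a new query $v$ returns a fresh Gaussian matrix $X_a(v)$ plus a combination of the earlier matrix queries.

Since $A$ is orthogonal to those earlier queries, the coefficients above tend to $\langle X_a(v_j),A\rangle$. All later Gaussian matrices are orthogonal to $A$. So the sum is $X_a^*A$, and the argument for $\mathcal A_a^*$ is identical.

Finally, Lemma B.1 transfers the limiting first and second moments of each observable to the token model. ∎

### B.3 From expressions to first-order methods

Say that a matrix or vector $W$ *has limit* $w$ in $\mathcal M$ or $\mathcal S$ if $\|W-F\|\to\|w-F\|$ in probability for every expression $F$. We claim that all variables of a first-order method have limits, obtained by performing the same operations in $\mathcal M$ and $\mathcal S$.

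First, $\|\mathcal A_a\|_{\rm op}=O_{\mathbb P}(1)$ in the token model. We use the theorem of Adamczak et al. (2011) on $\Theta(n)$ independent isotropic vectors in $\mathbb R^n$. Their sample covariance has bounded norm in probability, provided that their marginals are uniformly subexponential and all their norms are $O(\sqrt n)$ with probability at least $1-e^{-\sqrt n}$. The vectors $\sqrt pZ_a^\mu$ satisfy these conditions with $n\sim p$, by the tail bounds for Gaussian quadratic forms.

Hence every allowed operation is Lipschitz with constant $O_{\mathbb P}(1)$, and it suffices to apply it to expressions. Two cases need comment.

- *Functions of vectors.* Finitely many vector expressions are, up to vanishing error, polynomials in expressions with a jointly Gaussian limit. The empirical law of the latter converges weakly and in moments, and polynomials are dense in Gaussian $L^2$. This handles Lipschitz functions. It also handles the labels, whose limit is $y=g(z)+\sqrt\Delta\xi$ with $z_a^k=G_a(s_k)$.
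- *Clipping.* It has the form $F\mapsto F\varphi(F^\top F)$ with $\varphi$ bounded and continuous. The limiting spectrum of $F^\top F$ is compact and all its moments converge, so polynomial approximation of $\varphi$ applies.

This proves the claim. In particular, error matrices converge.

### B.4 What can be computed in $t$ rounds

Let $\mathcal M_t$ and $\mathcal S_t$ be the closures of the limits computable in $t$ rounds. Write $[\,\cdot\,]$ for the closed span of all words in a family and its transposes. Then $\mathcal M_0=[U]$. Put
$$r_a(v)=X_a(v)+\alpha\sum_k\mathbb E[v\psi_a^k]\,s_k .$$
We prove by induction that
$$\mathcal S_t=L^2\big(y,\ G_a(A):A\in\mathcal M_t\big),\qquad \mathcal M_{t+1}=[\,U,\ r_a(v):v\in\mathcal S_t\,], \tag{11}$$
where $a$ ranges over all indices.

Set $\mathcal S_{-1}=\{0\}$. If $v\perp\mathcal S_{t-1}$, then $X_a(v)$ is centered and free from the generators of $\mathcal M_t$, so it is orthogonal to $\mathcal M_t$. Hence $X_a^*\mathcal M_t\subset\mathcal S_{t-1}$. With (10), this gives the first identity.

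For $v\in\mathcal S_t$ and $A\perp\mathcal M_t$, Gaussian integration by parts, first in $G_a(A)$ and then in $\xi$, gives
$$\mathbb E[v\,G_a(A)]=\sum_k\mathbb E[v\psi_a^k]\,\langle s_k,A\rangle .$$
This holds for smooth $v$ and extends by density. Therefore $\mathcal A_a^*v-r_a(v)\in\mathcal M_t$. The elements $r_a(v)$ are bounded, so clipped products generate all their words. This gives the second identity.

We now show that the Gram matrix of $s-m$ is $V_t$, where $m$ is the projection of $s$ on $\mathcal M_t$. We use the following fact. Adjoining a family that is free from $(s,\mathcal B)$ does not change the projection of $s$ on $[\mathcal B]$. Indeed, the residual is orthogonal to every reduced word containing a new letter. Since $U$ is free from $s$, the claim holds at $t=0$.

Assume it at time $t$. The indices $\omega=G(m)$ and $z-\omega$ have covariances $Q-V_t$ and $V_t$. If $A\in\mathcal M_t$ is orthogonal to the $m_k$, then $G(A)$ is independent of $(z,\omega,\xi)$. So the projection of $\psi$ on $\mathcal S_t$ is $g_{\rm out}$. With $\hat q=\alpha\Gamma(V_t)$, this gives
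$$\sum_ar_a(g^k_{{\rm out},a})=(\hat qs)_k+\sum_aX_a(g^k_{{\rm out},a}),$$
and the noise on the right has covariance $\hat q$. These elements are equivalent to the limit of observation (4).

If a tuple $(v_a)$ in $\mathcal S_t$ is orthogonal to every $g^k_{\rm out}$, then $\sum_ar_a(v_a)=\sum_aX_a(v_a)$. These remaining generators, together with $U$, are free from $s$ and from the preceding observation. The projection on $\mathcal M_{t+1}$ therefore has error matrix $V^{\rm free}(\hat q)=V_{t+1}$.

Pythagoras' theorem now bounds every limiting error matrix below by $V_t$. By the definition of $\mathcal M_t$, some method approximates $m$ arbitrarily well.

For prediction, approximate the computed matrices by expressions. On a new input, their indices and those of $S$ are asymptotically jointly Gaussian, as in Step 4 of Lemma A.2. The indices of $s-m$ are independent of those of $\mathcal M_t$. The error is therefore at least $e(V_t)$, and Lipschitz approximations of $\mathbb E[g(z)|\omega]$ approach this value. ∎

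## C Proof of Theorem 3.1

**Smoothing the prior.** Suppose that all $\rho_l>1$. The density of $S_l$ on positive definite matrices is proportional to $\exp(-\frac D2\operatorname{Tr}\phi_D(S_l))$, where
$$\phi_D(t)=\sqrt{\rho_l}\,t-\frac{P_l-D-1}D\log t.$$
Choose a strongly convex $\phi$ on $\mathbb R$, with Lipschitz derivative, equal to $\lim\phi_D$ near the limiting spectrum. Let $\tilde S_l$ have the corresponding density, independently over $l$.

The extreme eigenvalues of $S_l$ converge and its inverse moments are bounded, so $\mathbb E\|\phi_D'(S_l)-\phi'(S_l)\|^2\to0$. The logarithmic Sobolev and Talagrand inequalities for $\tilde S_l$ then give a coupling with $\mathbb E\|S-\tilde S\|^2\to0$.

For standard Gaussian noise $Z$ in $\mathbb R^n$, Polyanskiy and Wu (2016) show that
$$|I(X;X+Z)-I(X';X'+Z)|\le C\big(\sqrt n+\|X\|_{L^2}+\|X'\|_{L^2}\big)W_2(X,X'). \tag{12}$$
Hence $\mathcal I_D-\tilde{\mathcal I}_D\to0$.

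**The denoiser.** In the coordinates $\sqrt p\,\tilde S$, the posterior potential given $Y$ has Hessian between constants $0<\lambda_0\le\lambda_1$. Run the unadjusted Langevin algorithm from zero, with step $\tau\le1/\lambda_1$. In dimension $n$, its $W_2$ distance to the target after $k$ steps is at most
$$(1-\lambda_0\tau)^k\,W_2^{\rm initial}+2(\lambda_1/\lambda_0)\sqrt{\tau n}$$
(Dalalyan, 2017). Here $n=O(p)$. Averaging boundedly many independent chains of bounded length therefore approximates $\mathbb E[\tilde S|Y]$ to any fixed accuracy in $\|\cdot\|$.

Each step applies $\phi'$ spectrally and takes linear combinations with $Y$ and fresh Gaussian matrices. The output is thus approximated by noncommutative polynomials in $Y$ and matrices asymptotically free from $(\tilde S,Y)$. By the fact used in B.4, its total error is at least $\operatorname{Tr}V^{\rm free}(\hat q)-o(1)$.

Conversely, clipped polynomials in $Y$ are estimators. So every limit point of the Bayes error matrix $\tilde V_D$ is $\preceq V^{\rm free}$. Together these give $\tilde V_D\to V^{\rm free}$.

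By the Brascamp–Lieb inequality, the posterior covariance has operator norm $O(1/p)$. The derivative of $\tilde V_D$ in $\hat q$ is bounded by $Cp\,\mathbb E\operatorname{Tr}(\operatorname{Cov}^2)=O(1)$. Hence $V^{\rm free}$ is Lipschitz, and $\mathcal I_D$ converges to a function with gradient $\frac12V^{\rm free}$.

If some $\rho_l=1$, increasing it by $\varepsilon$ moves $S$ by $O(\sqrt\varepsilon)$. Convergence of $\mathcal I_D$ then follows from (12).

**Fixed points.** Let $\mathcal Z(y,\omega,V)$ be the density of $y$ given $\omega$. It solves the heat equation $\nabla_V\mathcal Z=\frac12\sum_a\nabla^2_{\omega_a}\mathcal Z$, and $g_{\rm out}=\nabla_\omega\log\mathcal Z$. Differentiating $J=\text{const}-\mathbb E_\omega\int\mathcal Z\log\mathcal Z\,dy$ gives $2\nabla J=\Gamma$. The matrix $\Gamma$ is continuous on $[0,Q]$, because $g_{\rm out}$ is continuous and has bounded moments.

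Put $\hat q=\alpha\Gamma(V_\star)$. Since $R$ is convex, first-order optimality shows that $V_\star$ minimizes $R(V)+\frac12\operatorname{Tr}\hat qV$. So $V_\star/2$ is a supergradient of $\mathcal I$ at $\hat q$. Thus $V'=V^{\rm free}(\hat q)$ satisfies $V'\preceq V_\star$ and $\operatorname{Tr}\hat qV'=\operatorname{Tr}\hat qV_\star$. It follows that $R(V')=R(V_\star)$, so $V'$ also minimizes (5). As $V_\star$ is the least minimizer, $V'=V_\star$.

Both $\Gamma$ and $V^{\rm free}$ reverse the semidefinite order, the first by conditional Jensen and the second by adding free noise. The map (6) is therefore continuous and monotone, with values $\preceq V_0$. Its iterates decrease to its largest fixed point. ∎

## D Proof of Theorem 3.2

Fix any subsequential limit $\mathcal I$. The constants below do not depend on this choice.

### D.1 The prior

For a single layer, the limit is known (Pourkamali et al., 2024; Maillard et al., 2024):
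$$\mathcal I_l(\gamma)=\iint\log|s-s'|\,d\mu_{1/\gamma}(s)\,d\mu_{1/\gamma}(s')+\tfrac12\log\gamma+\tfrac14 .$$
Here $\mu_t$ is the free convolution of the limiting spectrum $\mu$ of $S_l$ with a semicircle law of variance $t$.

The density of $\mu_t$ is at most $1/(\pi\sqrt t)$, and its quantiles are within $2\sqrt t$ of those of $\mu$. The double integral therefore equals $\iint\log(|s-s'|+\sqrt t)\,d\mu\,d\mu+O(1)$ with $t=1/\gamma$. The only possible atom of $\mu$ has mass $(1-\rho_l)_+$. So $\mathcal I_l(\gamma)=(\delta_l/2+o(1))\log\gamma$ as $\gamma\to\infty$.

Independence of the layers gives
$$\max_l\mathcal I_l(\hat q_{ll})\le\mathcal I(\hat q)\le\sum_l\mathcal I_l(\hat q_{ll}),$$
with equality on the right for diagonal $\hat q$. Let $V\preceq I$ have extreme eigenvalues $v_-\le v_+$. Test $R(V)$ with $I/v_+$, and with $uu^\top/v_-$ for a bottom eigenvector $u$. For every $\varepsilon>0$, we obtain
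$$R(V)\ge\big(\tfrac\delta2-\varepsilon\big)\log\tfrac1{v_+}-C_\varepsilon,\qquad R(V)\ge c_0\log\tfrac1{v_-}-C, \tag{13}$$
where $c_0>0$. We also have $R(I)=0$ and $R(\Delta I)\le(\delta/2+o(1))\log(1/\Delta)$ as $\Delta\to0$.

### D.2 The channel

**Lemma D.1.** *For every nonzero $u\in\mathbb R^L$ and almost every $z$, the map $E\mapsto g((z^l+u_lE)_l)$ on symmetric matrices has rank $\kappa$ at $E=0$.*

*Proof.* Softmax is an injective immersion on the symmetric matrices modulo $\mathbf 1\mathbf 1^\top$, a space of dimension $\kappa$. By analyticity, it suffices to find one $z$ at which $d\Lambda_L$ maps onto this quotient.

If $u_L\ne0$, take $z=0$. Then $d\Lambda_L=\beta_Lu_LB_{L-1}^\top EB_{L-1}$, with $B_{L-1}$ invertible.

Otherwise pick $l$ with $u_l\ne0$. Choose $z$ so that $\Lambda_l=0$, $\Lambda_L=I$, and $\Lambda_j=sI$ for all other $j$. As $s\to\infty$, we have $z=O(s)$, $\sigma(sI)\to I$ and $d\sigma(sI)=O(e^{-s})$. So only layer $l$ contributes in the limit.

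Let $\Pi_0=I-\mathbf 1\mathbf 1^\top/M$. Since $d\sigma(0)[E]=\Pi_0E/M$, the matrix $B_{L-1}^{-1}dB_{L-1}$ tends to a nonzero multiple of $\Pi_0E$. Thus $d\Lambda_L$ tends to a nonzero multiple of $\Pi_0E+E\Pi_0$. The image of this map is the orthogonal complement of $\mathbf 1\mathbf 1^\top$. ∎

In particular, $e(V)>0$ whenever $V\ne0$. Note that $e$ does not depend on $\Delta$.

**Lemma D.2.** *For every $\varepsilon>0$ there is $C_\varepsilon$ such that, for all $\Delta\le1$ and $0\prec V\preceq I$,*
$$J(V)\ge(1-\varepsilon)\tfrac\kappa2\log\tfrac{v_+}\Delta-C_\varepsilon,\qquad J(I)-J(V)\le\tfrac\kappa2\log\tfrac1{v_+}+\varepsilon\log\tfrac1{v_-}+C_\varepsilon .$$

*Proof.* By compactness, we may assume that a top unit eigenvector $u'$ of $V$ is close to a fixed $u$. Use Lemma D.1 to choose finitely many disjoint small compact cubes, carrying all but $\varepsilon'$ of the law of $z$. On cube $j$ we require the following.

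- Some $\kappa$ entries $g_j$ of $g$ determine $g$.
- Along $u'E$, with $E$ in a fixed $\kappa$-dimensional space $F_j$, the map $g_j$ is injective with Jacobian bounded below.

Let $\chi$ be the index of the cube containing $z$, or $0$ if there is none. Let $\pi_j=\mathbb P(\chi=j)$, which does not depend on $V$. Write $\mathrm H$ for differential entropy.

Decompose $z-\omega$ as $\sqrt{v_+}\,u'E$, with $E$ standard Gaussian in $F_j$, plus an independent remainder. Conditioning on $\chi=j$ costs relative entropy $\log(1/\pi_j)$. So the entropy of $E$ given $\omega$, the remainder and $\chi=j$ is bounded below. A change of variables gives
$$\mathrm H(g_j\mid\omega,\chi=j)\ge\tfrac\kappa2\log v_+-C.$$
The same argument gives $\mathrm H(z\mid\omega,\chi=0)\ge\frac{L(\kappa+1)}2\log v_--C$.

The first claim is trivial if $v_+<\Delta$. Otherwise it follows from
$$J(V)\ge I(z;y\mid\omega,\chi)\ge\sum_{j\ge1}\pi_j\Big[\mathrm H(g_j\mid\omega,\chi=j)-\tfrac\kappa2\log(2\pi \mathrm e\Delta)\Big].$$

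For the second, $J(I)-J(V)\le J(Q)-J(V)=I(\omega;y)$. Replace $y$ by the more informative observation that reveals $\chi$, together with $g_\chi$ if $\chi\ge1$ and with $z$ if $\chi=0$. Its differential entropies given $\chi$ are bounded above. Hence
$$I(\omega;y)\le C+\tfrac\kappa2\log\tfrac1{v_+}+\varepsilon'\tfrac{L(\kappa+1)}2\log\tfrac1{v_-}.\qquad∎$$

### D.3 Conclusion

We have $V_\star\preceq I$, and $V_\star\succ0$ by (13). Let $v_\pm$ now refer to $V_\star$.

Suppose that $\alpha\kappa>\delta$. Since $J(V)\le\mathbb E|g(z)-g(\omega)|^2/(2\Delta)$, we have $J(\Delta I)=O(1)$. Comparing $V_\star$ with $\Delta I$ in (5), and using $R\ge0$, gives
$$\alpha(1-\varepsilon)\kappa\log\frac{v_+}\Delta\le(\delta+o(1))\log\frac1\Delta .$$
Thus $v_+\le\Delta^{1-\alpha_c/\alpha-o(1)}\to0$, and $e(V_\star)\to0$.

Suppose that $\alpha\kappa<\delta$. Comparing with $I$ gives $R(V_\star)\le\alpha(J(I)-J(V_\star))$. Combine the two bounds in (13) with weights $1-\theta$ and $\theta=\alpha\varepsilon/c_0$. By Lemma D.2, the terms in $v_-$ cancel, leaving
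$$\Big[(1-\theta)\big(\tfrac\delta2-\varepsilon\big)-\tfrac{\alpha\kappa}2\Big]\log\frac1{v_+}\le C_\varepsilon .$$
The bracket is positive for small $\varepsilon$. So $v_+$, and hence $e(V_\star)$, is bounded below uniformly in $\Delta\le1$.

These bounds are locally uniform in $\alpha$. The error $\mathcal E_D$ is monotone in $N$ and in $\Delta$. This covers $\Delta>1$ and the exceptional values of $\alpha$ in Theorem 2.1. ∎

## E Proof of Theorem 3.3

Put $n=L-1$, $T=\kappa+1$ and $\bar V=(1-\eta)\Pi$. It suffices to treat small $\eta$. We bound the two halves of (6) on the subspace $\mathsf E$, which has dimension $n-1$.

**Lemma E.1.** *For small $\eta$, and then for large $c$, we have $\Pi\,\Gamma(\bar V)\,\Pi\preceq\frac{2T(T+1)\eta}{n-1}\,\Pi$ for all $\Delta>0$.*

*Proof.* The component $z^\perp=\Pi z$ is standard Gaussian in $\mathsf E\otimes\mathbb R^T$ and independent of $z^\parallel=z-z^\perp$. Write $z^\perp=\sqrt\eta\,\omega'+\sqrt{1-\eta}\,b$ with $\omega',b$ independent and standard, so that $\omega=z^\parallel+\sqrt\eta\,\omega'$. Gaussian integration by parts gives
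$$\Pi g_{\rm out}=\frac{\mathbb E[b\mid y,\omega]}{\sqrt{1-\eta}}.$$
Replacing $y$ by the noiseless label can only increase the Gram matrix of this vector.

The last index $z^L$ is known from $\omega$. So the noiseless label is equivalent to $F_c=c(\Lambda_L-z^L)$ modulo $\mathbf 1\mathbf 1^\top$. As $c\to\infty$, locally in $C^1$,
$$F_c\to F=\Big(\sum_{l\le n}\sigma(z^l)\Big)^{\!\top}z^L+z^L\sum_{l\le n}\sigma(z^l).$$
The map $F$ is a submersion in $b$ almost everywhere. To see this, argue as in Lemma D.1 with $u=(1,-1,0,\dots,0)$, $z^1=0$, $z^2=sI$ and $z^L=I$.

By a local change of variables, the image under $F_c$ of any integrable density in $b$ converges in total variation to its image under $F$. Hence the Gram matrix of $\mathbb E[f(b)|F_c,\omega]$ converges for bounded $f$, and by truncation for $f(b)=b$. It remains to treat the observation $F$.

Let $\nu$ be the law of $z^\perp$ given $(F,z^\parallel)$. It is invariant under permutations of the first $n$ layers. So it is centered, with covariance $I_{\mathsf E}\otimes C_\nu$. Here $C_\nu$ is the conditional expectation of the empirical covariance of $n-1$ standard Gaussian vectors in $\mathbb R^T$. Jensen's inequality gives
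$$\mathbb E\|C_\nu-I_T\|_F^2\le\frac{T(T+1)}{n-1}.$$

Conditioning also on $\omega'$ tilts $\nu$ by $\exp\big((\sqrt\eta\,\omega'\cdot z^\perp-\frac\eta2|z^\perp|^2)/(1-\eta)\big)$. A Taylor expansion, whose remainder is controlled by Gaussian exponential moments, yields
$$\mathbb E[b\mid F,\omega]=\sqrt\eta\,\big(I_{\mathsf E}\otimes(C_\nu-I_T)\big)\omega'+O_{L^2}(\eta).$$
As $\eta\to0$, the vector $\omega'$ becomes independent of $\nu$. By permutation symmetry, the Gram matrix on $\mathsf E$ is scalar. Its value is therefore $\eta\,\mathbb E\|C_\nu-I_T\|_F^2+o(\eta)$. ∎

**Lemma E.2.** *There are an absolute constant $C_0$ and a number $\gamma_0(L,\rho)>0$ such that, if $\Pi\hat q\Pi\preceq\gamma\Pi$ with $\gamma\le\gamma_0$, then $V^{\rm free}(\hat q)\succeq(1-C_0\gamma)\Pi$.*

*Proof.* Polynomials in $Y$ are estimators, so it suffices to bound the Bayes error from below. Reveal $S_L$ and $\Sigma=\sum_{l\le n}S_l$, and strengthen the remaining observation to $Y^\perp=\sqrt\gamma\,S^\perp+\Pi\Xi$, where $S^\perp=\Pi S$. By permutation symmetry, the error matrix is then
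$$\Big(1+o(1)-\frac{\mathbb E\|\hat S^\perp\|^2}{n-1}\Big)\Pi,$$
where $\hat S^\perp$ is the posterior mean.

Let $p\,\Phi(\gamma)$ be the mean relative entropy of the law of $Y^\perp$ given $\Sigma$, with respect to pure noise. By the I-MMSE identity, $\Phi'=\frac12\mathbb E\|\hat S^\perp\|^2$, which is nondecreasing. So $\mathbb E\|\hat S^\perp\|^2\le2\Phi(2\gamma)/\gamma$. For fixed $\Sigma$, the $\chi^2$ bound shows that the relative entropy is at most
$$\log\mathbb E\big[\exp\big(p\gamma\langle S^\perp,S'^\perp\rangle\big)\,\big|\,\Sigma\big], \tag{14}$$
where $S'$ is a conditionally independent copy of $S$. Since $n\rho\ge2$, we may restrict to $\|\Sigma\|_{\rm op}\le4n\sqrt\rho$. The complementary event contributes $o(1)$ to $\Phi$.

Let $P$ be the common width. Given $\Sigma$, we have $S_l=\Sigma^{1/2}O_l^\top O_l\Sigma^{1/2}$, where the $P\times D$ blocks $O_l$ stack into a Haar matrix $O$ with orthonormal columns. Its law satisfies a logarithmic Sobolev inequality with constant $C/(nP)$. By Bobkov and Götze (1999), this implies
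$$\mathbb Ee^{f-\mathbb Ef}\le\mathbb E\exp\big(C|\nabla f|^2/(nP)\big).$$

Fix $S'$. Apply this to $f=\sum_l\operatorname{Tr}(A_lO_l^\top O_l)$ with $A_l=\frac{\gamma D}2\Sigma^{1/2}S_l'^\perp\Sigma^{1/2}$, which is the exponent in (14). Since $\mathbb EO_l^\top O_l=I/n$ and $\sum_lA_l=0$, we have $\mathbb Ef=0$. Moreover $|\nabla f|^2\le4\sum_l\|O_lA_l\|_F^2$, and
$$\frac1{nP}\,\mathbb E\sum_l\|O_lA_l\|_F^2=\frac1{n^2P}\sum_l\|A_l\|_F^2\le Cp\gamma^2\|S'^\perp\|^2,$$
with $C$ absolute.

Both $(nP)^{-1}\sum_l\|O_lA_l\|_F^2$ and $p\gamma^2\|S'^\perp\|^2$ are $O_{L,\rho}(\gamma^2D^{3/2})$-Lipschitz functions of their Haar matrices. By Herbst's bound, replacing each in turn by its mean inside the exponential costs $O_{L,\rho}(\gamma^4p)$ in (14). Hence
$$\Phi(\gamma)\le C\gamma^2(n-1)+O_{L,\rho}(\gamma^4)+o(1),$$
which proves the lemma. ∎

To conclude, set $a_M=1/(6C_0T(T+1))$ and let $\alpha\le a_ML$. We have $V_0=I\succeq\bar V$. If $V_t\succeq\bar V$, then $\Gamma(V_t)\preceq\Gamma(\bar V)$. Since $n-1\ge L/3$, Lemma E.1 gives
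$$\Pi\,\alpha\Gamma(V_t)\,\Pi\preceq(\eta/C_0)\,\Pi.$$
For small $\eta$, Lemma E.2 then gives $V_{t+1}\succeq\bar V$. By Theorem 2.2 and Lemma D.1, every first-order method has limiting prediction error at least $e(\bar V)>0$. ∎
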